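# Voronoi Faces and Exact Local Rates for Noisy Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the shape of the optimal clusters affects the difficulty of $k$-means with errors in variables. The source has a $\gamma$-Hölder density, and the noise has independent coordinates with degrees of ill-posedness $\beta_1,\dots,\beta_d$.

Under Pollard's conditions, the local minimax rate of the excess risk is determined by the faces of the optimal Voronoi diagram. A face of codimension $m$ imposes the exponent $(2\gamma+2m)/(2\gamma+2b+m)$, where $b$ is the sum of the $\beta_i$ over the axes that are not parallel to it. The smallest exponent, capped at 1, is the true one, and it may belong to a vertex. Ties between nested faces produce a power of $\log n$, which we compute. One estimator attains these rates without knowing the diagram. If the noise axes can be rotated between observations and all $\beta_i>1/2$, the rate becomes that of the one-dimensional problem with the smallest $\beta_i$.

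## 1 Introduction

The $k$-means method summarizes a density $f$ on $\mathbb R^d$ by a codebook $\mathbf c=(c_1,\dots,c_k)$. Its risk and excess risk are
$$R_f(\mathbf c)=\int\min_j|x-c_j|^2f(x)\,dx,\qquad \mathcal E_f(\mathbf c)=R_f(\mathbf c)-\min R_f .$$
From an i.i.d. sample $X_1,\dots,X_n$ with bounded support, empirical minimization reaches an excess risk $O(1/n)$ under the regularity conditions of Pollard (1982), as shown by Levrard (2013).

Loustau (2012) considers the case where one only observes
$$Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The errors are i.i.d., independent of the $X_i$, and have a known product density with degrees of ill-posedness $\beta_1,\dots,\beta_d$. He minimizes $R_{\hat f}$ for a kernel deconvolution estimator $\hat f$. For a $\gamma$-Hölder density this gives the rate $n^{-\gamma/(\gamma+2\bar\beta)}$, where $\bar\beta=\sum_i\beta_i$. Loustau (2013) and Chichignoud and Loustau (2014, 2015) improve it to $n^{-\gamma/(\gamma+\bar\beta)}$, and treat anisotropic classes and data-driven bandwidths. This is the best bound we know of, and the 2014 paper conjectures that it is minimax.

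None of these rates depends on the clusters. Yet the noise has preferred directions, the coordinate axes, and so do the Voronoi cells $V_j(\mathbf c)$, which are polyhedra. We ask how the position of the cells relative to the axes affects the rate, and which part of a cell is responsible for it.

Following Chichignoud and Loustau (2015), we work with the gradient
$$\nabla R_f(\mathbf c)=\int h_{\mathbf c}f,\qquad h_{\mathbf c}(x)=\big(2(c_j-x)\mathbf 1_{V_j(\mathbf c)}(x)\big)_{j\le k}. \tag{2}$$
A heuristic suggests the answer. Add to $f$ an oscillation of height $\lambda^\gamma$, located within distance $\lambda$ of a face $F$ of codimension $m$ and varying slowly along $F$. This has two effects.

- The gradient, and with it the optimal codebook, moves by about $\lambda^{\gamma+m}$.
- The density of $Z$ moves in $L_2$ by about $\lambda^{\gamma+\beta(F)+m/2}$, where $\beta(F)$ sums the $\beta_i$ over the axes not parallel to $F$.

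A smaller face therefore moves the centres less, but more coordinates of the noise can hide it. We prove that this competition gives the exact exponent. There are two difficulties. Nested faces interact at intermediate scales. Also, $\beta(F)$ jumps under an arbitrarily small tilt of $F$, whereas the faces are unknown.

Section 2 determines how well an integral over a fixed polyhedron can be estimated. Section 3 deduces the rates for clustering, first in model (1) and then when the noise axes can be rotated. Section 4 concludes, and Section 5 contains the proofs.

## 2 General bound for polyhedra

Let $K$ be the closed ball of radius $M$ centred at $0$, and let $q$ be the largest integer smaller than $\gamma>0$. The norm $\|g\|_\gamma$ is the sum of the sup-norms on $\mathbb R^d$ of the derivatives of order at most $q$ and of the $(\gamma-q)$-Hölder seminorms of those of order $q$. The class $\Sigma(\gamma,L)$ consists of the densities supported in $K$ with $\|f\|_\gamma\le L$. The Fourier transform is $\mathcal F$. Constants in $\lesssim$ and $\asymp$ never depend on $n$, on $\delta$ or on a summation index.

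**Noise Assumption (NA).** The noise density is $\eta=\eta_1\otimes\dots\otimes\eta_d$, with $|\mathcal F\eta_i(t)|\asymp(1+|t|)^{-\beta_i}$ on $\mathbb R$ and $\beta_i>0$.

We assume (NA) throughout. The next condition serves only for statistical lower bounds.

**Tail Assumption (TA).** Each $\eta_i$ is bounded away from zero on compact sets. Outside some compact set it is smooth, with $|\eta_i^{(s)}|\le C_s\eta_i$ for every $s$.

Both hold for the symmetric gamma laws $\mathcal F\eta_i(t)=(1+t^2)^{-\beta_i/2}$, including the Laplace law, for which $\beta_i=2$.

For a function $h$ bounded on $K$, possibly vector-valued, define
$$\mathcal H(\delta)=\{g:\operatorname{supp}g\subset K,\ \|g\|_\gamma\le1,\ \|\eta*g\|_2\le\delta\},\qquad \omega(h,\delta)=\sup_{g\in\mathcal H(\delta)}\Big|\int hg\Big| .$$
That such a modulus governs the estimation of $\int hf$ is the principle of Donoho and Liu (1991) and Donoho (1994). The next three lemmas put it in the form we need.

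**Lemma 1.** *For real-valued $h$ and $\delta>0$, there is a function $\Gamma$ such that, for all $f\in\Sigma(\gamma,L)$,*
$$\Big|\mathbb E\,\Gamma(Z)-\int hf\Big|\le L\,\omega(h,\delta),\qquad \mathbb E\,\Gamma(Z)^2\le L\,\omega(h,\delta)^2/\delta^2 .$$

**Lemma 2.** *Let $\tau=\gamma/(2\gamma+2\bar\beta+d)$. Every $g\in\mathcal H(n^{-1/2})$ satisfies $\|g\|_\infty\lesssim n^{-\tau}$.*

**Lemma 3.** *Under (TA), $\int(\eta*g)^2/(\eta*f)\lesssim\|\eta*g\|_2^2$, uniformly over densities $f$ and bounded functions $g$ supported in $K$.*

Let $V$ be a convex polyhedron with nonempty interior. By a *face* we mean a nonempty proper face. For a face $F$, let $N_F$ be the space of vectors normal to it, and put
$$m(F)=\dim N_F,\qquad I(F)=\{i:e_i\not\perp N_F\},\qquad \beta(F)=\sum_{i\in I(F)}\beta_i .$$

**Definition 2.1.** The *index* of $F$ is
$$\kappa(F)=\frac{\beta(F)-m(F)/2}{\gamma+m(F)} .$$
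Let $\kappa$ be the largest index among the faces that meet $K$, or $-\infty$ if there are none. Those of them with index $\kappa$ are *critical*. Let $\ell$ be the largest number of faces in a strictly nested sequence of critical faces. Set
$$\Omega_V(\delta)=\begin{cases}\delta,&\kappa<0,\\ \delta\,(\log1/\delta)^{\ell/2},&\kappa=0,\\ \big[\delta\,(\log1/\delta)^{(\ell-1)(\kappa+1/2)}\big]^{1/(1+\kappa)},&\kappa>0.\end{cases}$$

**Theorem 4.** *Let $w\in C^\infty(\mathbb R^d)$ and let $\delta$ be small.*

*(i) We have $\omega(w\mathbf 1_V,\delta)\lesssim\Omega_V(\delta)$.*

*(ii) Suppose $\kappa\ge0$, and let $G_1\supsetneq\dots\supsetneq G_\ell$ be critical faces. Let $O\subset K$ be an open set containing a point of $G_\ell$ where $w\ne0$. Then some $g\in\mathcal H(\delta)$ supported in $O$ satisfies $\int g=0$ and $|\int_Vwg|\gtrsim\Omega_V(\delta)$.*

No general position is assumed: any number of facets may meet along a face. The proof splits $\mathbf 1_V$ into bumps indexed by chains of faces. The logarithms of the bias and the variance attached to a bump are both additive along its chain, which reduces the problem to counting.

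With $w=1$ the functional is $\mathbb P(X\in V)$. In dimension one this is the deconvolution of a distribution function, where the elbow at $\beta=1/2$ is known (Hall and Lahiri, 2008; Dattner et al., 2011, 2016). Scricciolo (2026) studies multivariate distribution functions under a global $L_1$ loss. Chains of faces also organize the Fourier transform of a polytope (Diaz et al., 2016). Our count of dyadic scales is modelled on hyperbolic cross approximation (Dũng et al., 2018).

## 3 Application to noisy clustering

Let $\mathcal C=K^k$. Projecting the centres onto $K$ never increases the risk, so estimators may be taken in $\mathcal C$. We fix a density $f_0$ and study the problem near it.

**Assumption 1 (Support and smoothness).** $f_0\in\Sigma(\gamma,L)$.

**Assumption 2 (Pollard's condition).** $R_{f_0}$ has a unique minimizer $\mathbf c^*$ up to relabelling, and its Hessian at $\mathbf c^*$ is positive definite.

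For lower bounds we also need room to perturb $f_0$ near the faces.

**Assumption 3 (Room for perturbations).** $\|f_0\|_\gamma<L$, and every face of a cell $V_j(\mathbf c^*)$ that meets $K$ contains a point where $f_0>0$.

Write $\mathrm d$ for the Euclidean distance between codebooks, minimized over relabellings.

**Lemma 5.** *Under (A1)–(A2) there are a ball $\mathcal B$ centred at $\mathbf c^*$ and constants $r_0,\mu>0$ with the following properties. For $\mathbf c,\mathbf c'\in\mathcal B$,*
$$\int_K|h_{\mathbf c}-h_{\mathbf c'}|\lesssim|\mathbf c-\mathbf c'| . \tag{3}$$
*If $f\in\Sigma(\gamma,L)$ and $\|f-f_0\|_\infty\le r_0$, then $2\mu I\preceq\nabla^2R_f\preceq2I$ on $\mathcal B$. Up to relabelling, $R_f$ has a unique minimizer $\mathbf c^f$, which lies in the concentric ball of half the radius. Finally, $\mathcal E_f(\mathbf c)\asymp\mathrm d(\mathbf c,\mathbf c^f)^2$ on $\mathcal C$, uniformly in such $f$.*

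Lemma 2 and (3) give, for $\mathbf c\in\mathcal B$,
$$\omega(h_{\mathbf c},n^{-1/2})\le\omega(h_{\mathbf c^*},n^{-1/2})+Cn^{-\tau}|\mathbf c-\mathbf c^*| . \tag{4}$$
Estimating the gradient on slightly wrong cells thus costs only a vanishing fraction of the current error. An iteration can remove this cost.

**The estimator.** Fix a finite $1/n$-net of $\mathcal C$, and let $[\mathbf c]$ be a point of the net nearest to $\mathbf c$. Let $\mathcal K$ be a real kernel with $\mathcal F\mathcal K\in C_c^\infty$ equal to 1 near 0, and put
$$\lambda=n^{-1/(2\gamma+2\bar\beta+d)},\qquad \mathcal K_\eta=\mathcal F^{-1}\big[\mathcal F\mathcal K(\lambda\,\cdot)/\mathcal F\eta\big]. \tag{5}$$

1. Let $\hat f$ be the average of $\mathcal K_\eta(\cdot-Z_i)$ over the first half of the sample. Let $\hat{\mathbf c}_0$ minimize $R_{\hat f\mathbf 1_K}$ over the net.
2. Let $J=\lceil\log^2n\rceil$. Take disjoint batches of sizes $n_s=\lfloor n/(4(J-s+1)^2)\rfloor$, $1\le s\le J$, from the second half.
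3. At step $s$, apply Lemma 1 with $\delta=n^{-1/2}$ to each coordinate of $h_{[\hat{\mathbf c}_{s-1}]}$. Average the resulting vector $\Gamma(Z_i)$ over batch $s$ to get $\hat G_s$, and set
$$\hat{\mathbf c}_s=\Pi\big(\hat{\mathbf c}_{s-1}-\hat G_s/2\big).$$
Here $\Pi$ is the projection onto $\{\mathbf c\in\mathcal C:|\mathbf c-\hat{\mathbf c}_0|\le1/\log n\}$.

The output $\hat{\mathbf c}=\hat{\mathbf c}_J$ uses only $\eta,\gamma,M$ and $k$. The first step is the procedure of Loustau (2012). Brunet and Loustau (2013) give a Lloyd-type iteration for that procedure, and the use of a fresh batch at each step is standard (see Balakrishnan et al., 2017).

Let $\psi_n=\max_j\Omega_{V_j(\mathbf c^*)}(n^{-1/2})^2$. If $\kappa$ and $\ell$ are those of the worst cell, then
$$\psi_n\asymp\begin{cases}1/n,&\kappa<0,\\ (\log n)^\ell/n,&\kappa=0,\\ \big[(\log n)^{(\ell-1)(2\kappa+1)}/n\big]^{1/(1+\kappa)},&\kappa>0.\end{cases}$$

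**Theorem 6.** *Suppose (A1)–(A2) hold and $n$ is large.*

*(i) Uniformly over $f\in\Sigma(\gamma,L)$ with $\|f-f_0\|_\infty\le r_0$,*
$$\mathbb E\,\mathcal E_f(\hat{\mathbf c})\lesssim\psi_n+n^{-2\tau}|\mathbf c^f-\mathbf c^*|^2 .$$

*(ii) Suppose also (TA) and (A3). There are $f_n\in\Sigma(\gamma,L)$ with $\|f_n-f_0\|_\infty\to0$ and $|\mathbf c^{f_n}-\mathbf c^*|^2\asymp\psi_n$ such that*
$$\inf_{\tilde{\mathbf c}}\ \max_{f\in\{f_0,f_n\}}\mathbb E\,\mathcal E_f(\tilde{\mathbf c})\gtrsim\psi_n ,$$
*where the infimum is over all estimators.*

Hence $\psi_n$ is the minimax rate over
$$\{f\in\Sigma(\gamma,L):\|f-f_0\|_\infty\le r_0,\ |\mathbf c^f-\mathbf c^*|^2\le n^{2\tau}\psi_n\}.$$
This neighbourhood shrinks, as it must when a tilt changes $\kappa$, but it is polynomially wider than the estimation error. Moreover, the same estimator serves for every $f_0$. It matches the hardest two-point alternative at each of them, which is the benchmark of Cai and Low (2015).

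If $f_0$ has several optimal codebooks, all with positive definite Hessian, part (i) still holds at $f=f_0$ with the largest of their rates. Since $\kappa<\bar\beta/\gamma$ always, the rate $n^{-\gamma/(\gamma+\bar\beta)}$ is improved by a power of $n$ at every such density.

Any $k$ distinct interior points of $K$ form the optimal codebook of a smooth density that satisfies (A2) and is positive inside $K$ (Section 5.4). The following cases therefore all occur.

- **Oblique facets.** Suppose $\bar\beta>1/2$ and some facet meeting $K$ is parallel to no axis. Then $\psi_n\asymp n^{-(2\gamma+2)/(2\gamma+2\bar\beta+1)}$, the slowest possible value.
- **Two clusters.** Only the coordinates in which $c_1^*$ and $c_2^*$ differ enter the rate. The others have no effect on it, and need not be known in advance.
- **The cube.** Take the centres $\{-1,1\}^d$, Laplace noise and $\gamma=1$. The vertex at the origin is the only critical face. The exponent is $(2d+2)/(5d+2)$, which exceeds $2/5$ in every dimension. After a generic rotation of the source it falls to $4/(4d+3)$.
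- **The simplex.** Take the centres $e_1,\dots,e_d$ with $d\ge3$, and Laplace noise. A face of codimension $m$ has index $(2+3m/2)/(\gamma+m)$. The facets decide the rate when $\gamma<4/3$, and the line $x_1=\dots=x_d$ decides it when $\gamma>4/3$. At $\gamma=4/3$ all faces tie, and $\psi_n\asymp[(\log n)^{4(d-2)}/n]^{2/5}$.

Favourable positions are special when the axes are fixed. They can be exploited for any diagram if the measuring device can be turned. Suppose that
$$Z_i=X_i+Q_i\epsilon_i, \tag{6}$$
where the statistician chooses the orthogonal matrix $Q_i$, possibly at random, after seeing $Z_1,\dots,Z_{i-1}$.

**Theorem 7.** *Let $k\ge2$ and $\beta_*=\min_i\beta_i>1/2$. In model (6), both parts of Theorem 6 hold, under their respective assumptions, with*
$$\psi_n=n^{-\frac{2\gamma+2}{2\gamma+2\beta_*+1}} .$$
*In (i), $\hat{\mathbf c}$ is replaced by a variant that also chooses the $Q_i$ and does not depend on $f_0$. In (ii), the infimum also runs over all rules for choosing the $Q_i$.*

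The exponent no longer depends on $d$, $k$ or the diagram. The procedure points the least noisy axis along random directions close to the normal spaces of the faces, much as in tomography.

## 4 Conclusion

The cost of noise in $k$-means is set by the worst face of the optimal diagram, through its codimension and the axes that cross it. The sum $\bar\beta$ matters only when a face is oblique to every axis. Ignorance of the diagram costs only a constant factor.

We assumed that $\gamma$ and $\eta$ are known, and the gradient estimators come from duality, so adaptation and computation remain to be studied. We have not determined for which diagrams deconvolution $k$-means itself, with a single vector of bandwidths, attains $\psi_n$. The local minimax rate at a density with several optimal codebooks is also left open.

## 5 Proofs

For $b\in\mathbb R^d$ put
$$\|g\|_{(b)}^2=\int|\mathcal Fg(\xi)|^2\prod_i(1+|\xi_i|)^{2b_i}\,d\xi .$$
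By (NA), $\|\eta*g\|_2\asymp\|g\|_{(-\beta)}$. Multiplication by a function in $C_c^\infty$ is bounded for $\|\cdot\|_\gamma$. It is also bounded for $\|\cdot\|_{(b)}$, by Young's inequality and $1+|s+s'|\le(1+|s|)(1+|s'|)$. We fix an integer $p\ge1+\max_i\beta_i$.

### 5.1 Proofs of Lemmas 1–3

*Lemma 1.* Consider pairs $(g,v)$ with $g$ Hölder and supported in $K$, and $v\in L_2$. Give them the norm $\max(\|g\|_\gamma,\|v\|_2/\delta)$. On the subspace $v=\eta*g$, the functional $\int hg$ has norm $\omega=\omega(h,\delta)$. A Hahn–Banach extension gives $\Gamma\in L_2$ with
$$\|\Gamma\|_2\le\omega/\delta,\qquad \Big|\int hg-\int\Gamma\,(\eta*g)\Big|\le\omega\|g\|_\gamma .$$
Take $g=f$ and use $\eta*f\le L$. ∎

*Lemma 2.* With the notation (5), $\|\mathcal K_\eta\|_2\lesssim\lambda^{-\bar\beta-d/2}=n^{1/2-\tau}$. The kernel $\mathcal K_\eta*\eta=\lambda^{-d}\mathcal K(\cdot/\lambda)$ has integral 1, and all its other moments vanish. Therefore
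$$\|g-\mathcal K_\eta*\eta*g\|_\infty\lesssim\lambda^\gamma\|g\|_\gamma=n^{-\tau}\|g\|_\gamma . \tag{7}$$
Finally $\|\mathcal K_\eta*\eta*g\|_\infty\le\|\mathcal K_\eta\|_2\|\eta*g\|_2\lesssim n^{-\tau}$. ∎

*Lemma 3.* Let $\bar\eta_i=\min(\eta_i,1)$, and let $\zeta\in C_c^\infty(\mathbb R)$ equal 1 on $[-M,M]$. By (TA), $\log\eta_i$ is Lipschitz in each tail. So for large $|z|$ we have $\eta_i(z-x)\asymp\eta_i(z)=\bar\eta_i(z)$ for $x\in\operatorname{supp}\zeta$. With the lower bound on compact sets, this gives $\eta*f\gtrsim\bigotimes_i\bar\eta_i$.

The map $v\mapsto\eta_i*(\zeta v)$ is bounded from the norm $\|\cdot\|_{(-\beta_i)}$ to $L_2(dz/\bar\eta_i)$. On bounded sets of $z$ this follows from (NA). For large $|z|$, (TA) gives
$$|\eta_i*(\zeta v)(z)|\lesssim\|v\|_{(-\beta_i)}\|\zeta\,\eta_i(z-\cdot)\|_{(\beta_i)}\lesssim\|v\|_{(-\beta_i)}\,\eta_i(z).$$
The tensor product of these $d$ Hilbert space operators is bounded, and it sends $g$ to $\eta*g$. ∎

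### 5.2 Proof of Theorem 4(i)

**Step 1: reduction to a cone.** Cover $K$ by finitely many open balls centred in $K$. Choose them so that each is disjoint from $V$, or contained in $V$, or meets $V$ as it meets the tangent cone at its centre. Multiply $g$ by $w$ and by a smooth partition of unity. The first two kinds of balls contribute $O(\delta)$.

The faces of a tangent cone correspond to the faces of $V$ through its apex, and have the same normal spaces. Removing faces cannot increase the order of $\Omega_V$. After a translation, it therefore suffices to bound $\int_Vg$ when
$$V=\{x:\langle\theta_a,x\rangle\ge0,\ a\in A\},$$
with $\theta_a$ the unit normals of the facets. Here $g$ is supported in a fixed ball, $\|g\|_\gamma\le1$ and $\|g\|_{(-\beta)}\le\delta$.

**Step 2: dyadic scales.** For a kernel $\phi$ write $\phi_t=2^{td}\phi(2^t\cdot)$. Take $\phi$ smooth, even and supported in $\{|x|\le1/2\}$, with integral 1 and vanishing moments of orders $1,\dots,q+1$. Let $S_t$ be convolution with $\phi_t$, and let $B_t=3S_t^2-2S_t^3$. Then $B_tg\to g$ uniformly, and
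$$B_t-B_{t-1}=(S_t-S_{t-1})\big[3(S_t+S_{t-1})-2(S_t^2+S_tS_{t-1}+S_{t-1}^2)\big].$$
The first factor is convolution with $\varphi_t$, where $\varphi=\phi-\phi_{-1}$ is even, has integral zero and is supported in the unit ball. The second is convolution with $\rho_t$, where $\rho\in C_c^\infty$ has vanishing moments of orders $0,\dots,q+1$. Thus $g_t=\rho_t*g$ satisfies
$$\|g_t\|_\infty\lesssim2^{-\gamma t},\qquad\sum_{t\ge1}\|g_t\|_{(-\beta)}^2\lesssim\delta^2. \tag{8}$$
The function $B_0g$ has bounded support and $L_2$ norm $O(\delta)$. If $\zeta\in C_c^\infty$ equals 1 on the supports of all the $g_t$, we get
$$\int_Vg=O(\delta)+\sum_{t\ge1}\int\zeta\,(\varphi_t*\mathbf 1_V)\,g_t . \tag{9}$$

**Step 3: chains of faces.** A *chain* of length $t$ is a sequence of faces $\mathbf F=(F_1\subset\dots\subset F_t)$, with repetitions allowed. Let $P_F$ be the orthogonal projection onto $N_F$, and define
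$$T_{\mathbf F}=\prod_{r\le t}(I+P_{F_r}),\qquad\Lambda_i=2^{\#\{r:\,i\in I(F_r)\}},$$
$$W(\mathbf F)=\sum_r\big(\gamma+m(F_r)\big),\qquad D(\mathbf F)=\sum_r\kappa(F_r)\big(\gamma+m(F_r)\big).$$
The symmetric map $T_{\mathbf F}$ multiplies $N_{F_r}\ominus N_{F_{r+1}}$ by $2^r$, with the conventions $N_{F_0}=\mathbb R^d$ and $N_{F_{t+1}}=\{0\}$. Hence
$$|T_{\mathbf F}e_i|\le\Lambda_i,\qquad 2^{-W}=\frac{2^{-\gamma t}}{\det T_{\mathbf F}},\qquad 2^{2D}=\frac{\prod_i\Lambda_i^{2\beta_i}}{\det T_{\mathbf F}} . \tag{10}$$

*Claim.* One can write $\zeta\,(\varphi_t*\mathbf 1_V)=\sum_{\mathbf F}U_{\mathbf F}$, with the sum over chains of length $t$, so that each point lies in at most $3^{|A|}$ of the supports. Moreover, the functions $U_{\mathbf F}\circ T_{\mathbf F}^{-1}$ are supported in a fixed ball, and their derivatives of each order are bounded uniformly in $t$ and $\mathbf F$.

To prove it, let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. The functions
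$$\chi_0=1-\chi(2\,\cdot),\qquad\chi_s=\chi(2^s\cdot)-\chi(2^{s+1}\cdot)\quad(0<s<t),\qquad\chi_t=\chi(2^t\cdot)$$
sum to 1, and each point lies in at most three of their supports. If $\chi_s(y)\ne0$, then $|y|\le2^{1-s}$ when $s>0$, and $|y|>2^{-t}$ when $s<t$. For $\mathbf s\in\{0,\dots,t\}^A$ put
$$U_{\mathbf s}(x)=\zeta(x)\,(\varphi_t*\mathbf 1_V)(x)\prod_a\chi_{s_a}(\langle\theta_a,x\rangle).$$

Suppose $U_{\mathbf s}(x)\ne0$. Then $x$ is within $2^{-t}$ of $\partial V$. So $\langle\theta_a,x\rangle\ge-2^{-t}$ for every $a$, and $s_a=t$ for some $a$. The sets
$$F_r=\{y\in V:\langle\theta_a,y\rangle=0\text{ whenever }s_a\ge r\},\qquad1\le r\le t,$$
therefore form a chain $\mathbf F$. By Hoffman (1952), the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Thus $|P_{F_r}x|\le\operatorname{dist}(x,F_r)\lesssim2^{-r}$. Since $|x|\lesssim1$ and $T_{\mathbf F}$ has at most $d$ eigenspaces, $|T_{\mathbf F}x|\lesssim1$. This is the required support property.

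For the derivatives, $\theta_a\in N_{F_{s_a}}$ gives $|T_{\mathbf F}^{-1}\theta_a|\le2^{-s_a}$, which controls the factors $\chi_{s_a}$. The factor $\zeta$ is controlled because $T_{\mathbf F}^{-1}$ is a contraction. Let $V'$ be the cone defined by the constraints with $s_a=t$ alone. Where the product of the $\chi_{s_a}$ is nonzero, the other hyperplanes are farther than $2^{-t}$. So there $\varphi_t*\mathbf 1_V$ is locally equal either to zero or to
$$(\varphi_t*\mathbf 1_{V'})(x)=(\varphi*\mathbf 1_{V'})(P_{F_t}T_{\mathbf F}x).$$
The function $\varphi*\mathbf 1_{V'}$ has bounded derivatives. The claim follows by letting $U_{\mathbf F}$ be the sum of the $U_{\mathbf s}$ whose chain is $\mathbf F$.

**Step 4: bias and variance.** By the claim, (8) and (10), we have $|\int U_{\mathbf F}g_t|\lesssim2^{-W}$. For $b\in\{0,\dots,p\}^d$, the norm $\|\cdot\|_{(b)}$ is equivalent to the sum of the $L_2$ norms of the derivatives of multi-index at most $b$. Bounded overlap then gives, for chains of a given length and any coefficients,
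$$\Big\|\sum\alpha_{\mathbf F}U_{\mathbf F}\Big\|_{(b)}^2\le C\sum|\alpha_{\mathbf F}|^2\frac{\prod_i\Lambda_i^{2b_i}}{\det T_{\mathbf F}} . \tag{11}$$
By Stein and Weiss (1958), a linear map with norm at most $C$ between two pairs of weighted $L_2$ spaces has norm at most $C$ for the geometrically interpolated weights. So the set of $b$ satisfying (11) is convex, and it contains $\beta$.

Let $\mathcal G$ be any set of chains. In (9), use the first bound outside $\mathcal G$. On $\mathcal G$, use (11), (8) and Cauchy–Schwarz in $t$. This gives
$$\Big|\int_Vg\Big|\lesssim\delta+\sum_{\mathbf F\notin\mathcal G}2^{-W}+\delta\Big(\sum_{\mathbf F\in\mathcal G}2^{2D}\Big)^{1/2}. \tag{12}$$

**Step 5: counting.** The quantity $\Delta=\kappa W-D\ge0$ is comparable to the number of noncritical entries of the chain. A chain is determined by its distinct faces and their multiplicities. There are at most $d$ distinct faces, and at most $\ell$ of them are critical. So for integers $v\ge1$ and $z\ge0$,
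$$\#\{\mathbf F:\ v-1<W\le v,\ z-1<\Delta\le z\}\lesssim v^{\ell-1}(1+z)^d . \tag{13}$$

If $\kappa<0$, let $\mathcal G$ contain all chains. The sum of $2^{2D}=2^{2\kappa W-2\Delta}$ converges, and (12) is $O(\delta)$.

If $\kappa=0$, take $\mathcal G=\{W\le u\}$ with $u=2\log_2(1/\delta)$. The first sum in (12) is $O(u^d2^{-u})$, since $O(v^d)$ chains have $W\le v$. The second is $O(u^\ell)$ by (13).

If $\kappa>0$, take $\mathcal G=\{W\le u+\Delta/(2\kappa)\}$ with $u\ge1$. Summing (13) first over $v$ gives, for $s\in\{1,2\}$,
$$\begin{aligned}\sum_{\mathbf F\notin\mathcal G}2^{-W}&\lesssim\sum_z(1+z)^d(u+z)^{\ell-1}2^{-u-z/(2\kappa)}\lesssim u^{\ell-1}2^{-u},\\ \sum_{\mathbf F\in\mathcal G}2^{sD}&\lesssim\sum_z(1+z)^d(u+z)^{\ell-1}2^{s(\kappa u-z/2)}\lesssim u^{\ell-1}2^{s\kappa u}.\end{aligned} \tag{14}$$
Let $u\asymp\log(1/\delta)$ solve
$$u^{(\ell-1)/2}2^{-(1+\kappa)u}=\delta . \tag{15}$$
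Then (12) is $O(u^{\ell-1}2^{-u})$, and $u^{\ell-1}2^{-u}\asymp\Omega_V(\delta)$. ∎

### 5.3 Proof of Theorem 4(ii)

Place the origin at a point of $O$ in the relative interior of $G_\ell$ where $w\neq0$, say $w>0$. We work in a small ball around it, so we may replace $V$ by its tangent cone, with facet normals $\theta_a\in N_{G_\ell}$.

Put $G_0=V$ and $N_{G_0}=\{0\}$. Let $H_j=N_{G_j}\ominus N_{G_{j-1}}$ for $j\le\ell$, and $H_{\ell+1}=N_{G_\ell}^\perp$. In this proof $y_j$ denotes the component of $y$ in $H_j$. For $\nu\in\mathbb N^\ell$, consider the chain in which $G_j$ appears $\nu_j$ times. Its map $T_\nu$ multiplies $H_j$ by $2^{t_j}$, where $t_j=\nu_j+\dots+\nu_\ell$ and $t_{\ell+1}=0$.

**Step 1: the limiting cone.** Let $j(a)$ be the least $j$ with $\theta_a\in N_{G_j}$, and put
$$C_j=\{y\in H_j:\langle\theta_a,y\rangle\ge0\text{ whenever }j(a)=j\}.$$
As $\min\nu\to\infty$, we have $2^{t_{j(a)}}\langle\theta_a,T_\nu^{-1}y\rangle\to\langle\theta_a,y_{j(a)}\rangle$. So the indicator of $T_\nu V$ converges almost everywhere to that of $C_1\times\dots\times C_\ell\times H_{\ell+1}$.

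The cone $C_j$ contains no line, because the $\theta_a$ with $j(a)\le j$ span $N_{G_j}$. It also has nonempty interior in $H_j$. Indeed, if $x$ is in the relative interior of $G_{j-1}$ and $j(a)=j$, then $\langle\theta_a,x_j\rangle=\langle\theta_a,x\rangle>0$.

**Step 2: the bumps.** For $i\in I=I(G_\ell)$, let $j[i]$ be the least $j$ with $i\in I(G_j)$. Let $v_i\ne0$ be the component of $e_i$ in $H_{j[i]}$. Then
$$\Lambda_i=2^{t_{j[i]}},\qquad\Lambda_i^{-1}T_\nu e_i=v_i+O(2^{-\min\nu}). \tag{16}$$
Let $\mathcal D_j=\prod_{i:\,j[i]=j}\partial_{v_i}^p$, a differential operator on $H_j$. We construct $\phi_j\in C_c^\infty(H_j)$ such that $\sigma_j=\mathcal D_j\phi_j$ has $\int_{C_j}\sigma_j>0$ and all its derivatives of order at most $q+1$ vanish at 0.

Choose $z$ in the interior of the dual cone of $C_j$, orthogonal to none of these $v_i$. Then $\int_{C_j}\mathcal D_je^{-\langle z,y\rangle}dy\ne0$, and this remains true when the exponential is smoothly cut off at a large radius. Next, replace $\sigma_j$ by $\sigma_j(2\,\cdot)-2^r\sigma_j$, successively for $r=0,\dots,q+1$. Each replacement removes the Taylor term of degree $r$ and multiplies the integral by $2^{-\dim H_j}-2^r\ne0$. It preserves the form $\mathcal D_j\phi_j$, since $\mathcal D_j$ is homogeneous. A dilation makes the support as small as we wish, and a change of sign makes the integral positive.

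Let $\phi_{\ell+1}\ge0$ be a nonzero smooth bump on $H_{\ell+1}$ supported near 0. Put $\Phi=\bigotimes_j\phi_j$ and
$$g_\nu=\prod_{i\in I}(\Lambda_i^{-1}\partial_i)^p\,(\Phi\circ T_\nu).$$
This function is supported in our small ball and has integral zero. By (16), $g_\nu=\Psi_\nu\circ T_\nu$, where
$$\Psi_\nu=\sigma_1\otimes\dots\otimes\sigma_\ell\otimes\phi_{\ell+1}+O(2^{-\min\nu})\quad\text{in }C^{q+1}. \tag{17}$$
By Step 1 and dominated convergence, as $\min\nu\to\infty$,
$$\det T_\nu\int_Vwg_\nu\ \longrightarrow\ \prod_{j\le\ell}\int_{C_j}\sigma_j\cdot\int_{H_{\ell+1}}w\,\phi_{\ell+1}>0 .$$

Let $u$ be large and let $\mathcal N\subset\{\nu:\min\nu\ge\sqrt u,\ W\le u\}$. For coefficients $0\le\alpha_\nu\le2^{-W}$, put $g=\sum_{\mathcal N}\alpha_\nu\det T_\nu\,g_\nu$. We have shown that
$$\int_Vwg\gtrsim\sum_{\mathcal N}\alpha_\nu . \tag{18}$$

**Step 3: the Hölder norm.** For $s\le q+1$, (17) and the vanishing of the $\sigma_j$ at 0 give
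$$2^{-st_1}|\nabla^sg_\nu(x)|\lesssim2^{-\sqrt u}+\prod_{j\le\ell}|2^{t_j}x_j|\,\mathbf 1\{|2^{t_j}x_j|\le1\}.$$
The sum of the right-hand side over $\mathcal N$ is bounded, uniformly in $x$ and $u$. By (10), the coefficient of $g_\nu$ in $g$ is at most $2^{-\gamma t_1}$. So the derivatives of $g$ up to order $q$ are bounded.

Now take two points at distance $r$. The terms with $2^{t_1}r\ge1$ contribute $O(r^{\gamma-q})$ to $\|\nabla^qg\|_\infty$. The sum of the other terms has derivatives of order $q+1$ bounded by $O(r^{\gamma-q-1})$. So the increment of $\nabla^qg$ between the two points is $O(r^{\gamma-q})$. Thus $\|g\|_\gamma\lesssim1$.

**Step 4: the effect of the noise.** Since $\kappa\ge0$, the numbers $\beta(G_j)=m(G_j)/2+\kappa(\gamma+m(G_j))$ increase strictly. Every $j\le\ell$ is therefore some $j[i]$, and $\nu\mapsto(\Lambda_i)_{i\in I}$ is injective. With $z_i=|\xi_i|/\Lambda_i$, it follows that
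$$\sum_\nu\prod_{i\in I}\min(z_i,1/z_i)^2\lesssim1 .$$
We have $|\mathcal Fg_\nu|=\prod_{i\in I}z_i^p\,|\mathcal F(\Phi\circ T_\nu)|$. Cauchy–Schwarz with the weights above, together with $p\ge\beta_i+1$, gives
$$\|g\|_{(-\beta)}^2\lesssim\sum_{\mathcal N}\alpha_\nu^2\int|\mathcal F\Phi(T_\nu^{-1}\xi)|^2\prod_{i\in I}\Lambda_i^{-2\beta_i}(1+z_i)^{2p+2}\,d\xi .$$
By (10), $z_i\le|T_\nu^{-1}\xi|$. Changing variables and using $D=\kappa W$, we obtain
$$\|g\|_{(-\beta)}^2\lesssim\sum_{\mathcal N}\alpha_\nu^2\,2^{-2\kappa W}. \tag{19}$$

**Step 5: the coefficients.** If $\kappa>0$, take $u$ from (15), and let $\mathcal N$ consist of the admissible $\nu$ with $W\ge u-\gamma-d$. Then $|\mathcal N|\asymp u^{\ell-1}$. Take $\alpha_\nu=2^{-u}$.

If $\kappa=0$, take $u=\log_2(1/\delta)$ and all admissible $\nu$. Then $|\mathcal N|\asymp u^\ell$. Take $\alpha_\nu=\delta u^{-\ell/2}$.

In both cases (19) is $O(\delta^2)$, and the sum in (18) has order $\Omega_V(\delta)$. Dividing $g$ by a constant completes the proof. ∎

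### 5.4 Proof of Lemma 5

Optimal centres for a density are distinct. On a small ball $\mathcal B$, the bisecting hyperplanes are therefore Lipschitz functions of the codebook. The cells then change inside $K$ by a volume $O(|\mathbf c-\mathbf c'|)$, which gives (3).

For a continuous compactly supported $f$, the risk $R_f$ is twice continuously differentiable at codebooks with distinct centres, with gradient (2) (Pollard, 1982). The function $R_f(\mathbf c)-|\mathbf c|^2$ is concave, so $\nabla^2R_f\preceq2I$. By (3), $\|\nabla^2R_f-\nabla^2R_{f_0}\|\lesssim\|f-f_0\|_\infty$ on $\mathcal B$. This gives the lower bound on the Hessian when $\mathcal B$ and $r_0$ are small.

By compactness, $\mathcal E_{f_0}$ is bounded away from zero on $\mathcal C$ outside the relabellings of the ball of half the radius. Since $\sup_{\mathcal C}|R_f-R_{f_0}|\lesssim r_0$, the same holds for $\mathcal E_f$ when $r_0$ is small. The remaining assertions follow from the two bounds on the Hessian. ∎

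We also justify the examples. Given distinct interior points $c_j$ of $K$, let $f_1$ be a smooth density supported in $K$ and positive inside it. Let $\phi$ be a smooth even density with small support, and put
$$f_0=sf_1+\frac{1-s}k\sum_j\phi(\cdot-y_j),\qquad y_j=c_j-\frac{ks}{1-s}\int_{V_j(\mathbf c)}(x-c_j)f_1(x)\,dx .$$
For small $s$ we have $\nabla R_{f_0}(\mathbf c)=0$. At $s=0$, an optimal codebook must have one centre near each bump, so it equals $\mathbf c$, and the Hessian is $2I/k$. By Lemma 5, (A2) holds with $\mathbf c^*=\mathbf c$ for small $s>0$.

### 5.5 Proof of Theorem 6

**Upper bound.** Each summand of $\hat f$ has $L_2$ norm $O(n^{1/2-\tau})$. By (7) and the bounded differences inequality,
$$\|\hat f-f\|_{L_2(K)}\lesssim n^{-\tau}\sqrt{\log n}$$
with probability at least $1-1/n$. The complementary event contributes $O(1/n)=O(\psi_n)$ to the expected excess risk.

Condition on a first half-sample in the good event. By Lemma 5, $\mathrm d(\hat{\mathbf c}_0,\mathbf c^f)^2\lesssim n^{-\tau}\sqrt{\log n}$. Relabel $\mathbf c^f$, $\mathbf c^*$ and $\mathcal B$ to match $\hat{\mathbf c}_0$. For large $n$, the projection $\Pi$ fixes $\mathbf c^f$, and all iterates and their roundings lie in $\mathcal B$. On $\mathcal B$, the map $\mathbf c\mapsto\mathbf c-\nabla R_f(\mathbf c)/2$ is $(1-\mu)$-Lipschitz and fixes $\mathbf c^f$.

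Theorem 4(i) gives $\omega(h_{\mathbf c^*},n^{-1/2})\lesssim\sqrt{\psi_n}$. Put $\varrho_n=\sqrt{\psi_n}+n^{-\tau}|\mathbf c^f-\mathbf c^*|$. By Lemma 1 and (4), given the past, the root mean square error of $\hat G_s$ as an estimator of $\nabla R_f(\hat{\mathbf c}_{s-1})$ is at most
$$C\sqrt{n/n_s}\,\big(\varrho_n+n^{-\tau}|\hat{\mathbf c}_{s-1}-\mathbf c^f|\big).$$
The rounding error $O(1/n)$ has been absorbed in $\varrho_n$. Let $y_s=(\mathbb E|\hat{\mathbf c}_s-\mathbf c^f|^2)^{1/2}$. Since $\Pi$ is 1-Lipschitz,
$$y_s\le(1-\mu)y_{s-1}+C(J-s+1)(\varrho_n+n^{-\tau}y_{s-1}).$$
For large $n$ we have $CJn^{-\tau}\le\mu/2$, and so
$$y_J\le(1-\mu/2)^J+C\varrho_n\sum_{r\ge1}r(1-\mu/2)^{r-1}\lesssim\varrho_n .$$
Lemma 5 now gives (i).

If $f=f_0$ has several optimal codebooks with positive definite Hessians, they are finitely many. The excess risk is then comparable to the squared distance to the nearest one. The same argument applies around the one nearest to $\hat{\mathbf c}_0$.

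**Lower bound.** We first find $g_n\in\mathcal H(n^{-1/2})$ with integral zero, supported in a fixed ball on which $f_0$ is bounded away from zero, such that
$$\Big|\int h_{\mathbf c^*}g_n\Big|\gtrsim\sqrt{\psi_n}. \tag{20}$$
If $\kappa\ge0$, take a longest nested sequence of critical faces in the worst cell $V_j$. By (A3), its smallest face contains a point where $f_0>0$. This point differs from $c_j^*$, so some coordinate $w$ of $2(c_j^*-x)$ is nonzero there. Theorem 4(ii) gives $g_n$. If $\kappa<0$, take a small multiple of $n^{-1/2}\partial_1\phi$, where $\phi\ge0$ is a smooth bump inside a cell and inside $\{f_0>0\}$. Integration by parts gives (20). In both cases the reverse inequality holds by Theorem 4(i).

Let $f_n=f_0+(L-\|f_0\|_\gamma)g_n$. By Lemma 2, $\|f_n-f_0\|_\infty\to0$, and $f_n\in\Sigma(\gamma,L)$ for large $n$. By Lemma 5,
$$|\mathbf c^{f_n}-\mathbf c^*|\asymp|\nabla R_{f_n}(\mathbf c^*)|\asymp\sqrt{\psi_n}.$$
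By Lemma 3, the Kullback–Leibler divergence $\mathrm{KL}$ between the two laws of the sample is at most $Cn\|\eta*g_n\|_2^2\le C$. Any test between them errs with probability at least $e^{-\mathrm{KL}}/4$ under one of the two (Tsybakov, 2009, Theorem 2.2). Apply this to the test that picks whichever of $\mathbf c^*$ and $\mathbf c^{f_n}$ is closer to $\tilde{\mathbf c}$ for $\mathrm d$. When it errs, Lemma 5 gives $\mathcal E_f(\tilde{\mathbf c})\gtrsim\psi_n$. ∎

### 5.6 Proof of Theorem 7

Let $\eta_Q$ be the density of $Q\epsilon$, and assume $\beta_1=\beta_*$.

**Upper bound.** For a probability $\pi$ on the orthogonal group, put $\|g\|_\pi^2=\int\|\eta_Q*g\|_2^2\,\pi(dQ)$. Define $\omega_\pi$ like $\omega$, with $\|g\|_\pi$ in place of $\|\eta*g\|_2$. Lemma 1 holds for $\omega_\pi$ and a function $\Gamma(Q,Z)$ with $Q\sim\pi$, by the same proof in $L_2(\pi\otimes dz)$.

Let $\omega^*$ be the infimum of $\omega_\pi$ over the $\pi$ that give mass at least $1/2$ to the identity. For these, $\|\eta*g\|_2\le\sqrt2\|g\|_\pi$, so (4) holds for $\omega^*$. Use $Q_i=I$ in the first half of the sample. In batch $s$, draw the $Q_i$ independently from such a $\pi$ that attains $\omega^*(h_{[\hat{\mathbf c}_{s-1}]},n^{-1/2})$ up to $1/n$. The proof in Section 5.5 then applies, once we show that
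$$\omega^*(h_{\mathbf c^*},\delta)\lesssim\delta^{1/(1+\kappa')},\qquad\kappa'=\frac{\beta_*-1/2}{\gamma+1}. \tag{21}$$

Multiplication by a function in $C_c^\infty$ is bounded for $\|\eta_Q*\cdot\|_2$, uniformly in $Q$. So we can localize as in Section 5.2. It suffices to find one $\pi$ for each of the finitely many cones, and then to mix them with each other and with the identity.

Fix a chain $\mathbf F$ of length $t$. Draw $\xi'$ from the density
$$p_{\mathbf F}(\xi')=c_d\,(\det T_{\mathbf F})^{-1}(1+|T_{\mathbf F}^{-1}\xi'|)^{-d-1}.$$
Let $\pi_{\mathbf F}$ be the law of an orthogonal matrix $Q$, chosen measurably, with $Qe_1=\xi'/|\xi'|$.

Given $\xi$, consider the $\xi'$ within distance 1 of the segment $[\xi/2,\xi]$. They fill a volume $\gtrsim1+|\xi|$ and satisfy $p_{\mathbf F}(\xi')\gtrsim p_{\mathbf F}(\xi)$. For each of them, $\xi$ is within distance 2 of the line $\mathbb R\xi'$, so $|\mathcal F\eta_Q(\xi)|\gtrsim(1+|\xi|)^{-\beta_*}$. Therefore
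$$\int|\mathcal F\eta_Q(\xi)|^2\,\pi_{\mathbf F}(dQ)\gtrsim(1+|\xi|)^{1-2\beta_*}p_{\mathbf F}(\xi).$$
Since $|\mathcal Fg_t|\lesssim|\mathcal Fg|$, Cauchy–Schwarz gives
$$\Big|\int U_{\mathbf F}g_t\Big|^2\lesssim\|g\|_{\pi_{\mathbf F}}^2\int\frac{|\mathcal FU_{\mathbf F}(\xi)|^2(1+|\xi|)^{2\beta_*-1}}{p_{\mathbf F}(\xi)}\,d\xi\lesssim2^{t(2\beta_*-1)}\|g\|_{\pi_{\mathbf F}}^2 .$$
The last step uses the change of variables by $T_{\mathbf F}$, whose norm is $2^t$, and the claim of Section 5.2.

Now $D'=t(\beta_*-1/2)$ is the quantity $D$ for the new indices $(\beta_*-1/2)/(\gamma+m(F))$. Their maximum $\kappa'$ is attained exactly on the facets, so the corresponding $\ell$ is 1. The proof of (14) is valid for any assignment of indices with a positive maximum. It gives a set $\mathcal G$ with
$$\sum_{\mathbf F\notin\mathcal G}2^{-W}\lesssim2^{-u},\qquad S:=\sum_{\mathbf F\in\mathcal G}2^{D'}\lesssim2^{\kappa'u}.$$
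Take $\pi=S^{-1}\sum_{\mathcal G}2^{D'}\pi_{\mathbf F}$. By Jensen's inequality, $\sum_{\mathcal G}2^{D'}\|g\|_{\pi_{\mathbf F}}\le S\|g\|_\pi$. Thus (9) is $O(\delta+2^{-u}+\delta2^{\kappa'u})$, and the choice $2^{-(1+\kappa')u}=\delta$ proves (21).

**Lower bound.** Since $k\ge2$, some facet meets $K$, and by (A3) it meets $\{f_0>0\}$. Steps 1–3 of Section 5.3 do not use criticality. Apply them to this single facet, with $w$ chosen as in Section 5.5. They give $g=2^{-\gamma\nu}g_\nu$ with
$$\|g\|_\gamma\lesssim1,\qquad\Big|\int h_{\mathbf c^*}g\Big|\asymp2^{-\nu(\gamma+1)},$$
where the upper estimate follows from the bound on $\|g\|_1$.

For every $Q$ we have $|\mathcal F\eta_Q(\xi)|\lesssim|\xi|^{-\beta_*}$. Also $|\mathcal Fg_\nu(\xi)|\le(2^{-\nu}|\xi|)^{p|I|}|\mathcal F(\Phi\circ T_\nu)(\xi)|$, and $2^{-\nu}|\xi|\le|T_\nu^{-1}\xi|$. Hence
$$\sup_Q\|\eta_Q*g\|_2\lesssim2^{-\nu(\gamma+\beta_*+1/2)} .$$
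Take $2^\nu\asymp n^{1/(2\gamma+2\beta_*+1)}$, and let $g_n$ be a small multiple of $g$. Since $K$ is a ball, Lemma 3 holds for $\eta_Q$ uniformly in $Q$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(Q_i,Z_i)_{i\le n}$ is bounded, whatever the rule for choosing the $Q_i$. We conclude as in Section 5.5. ∎
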